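# THE SIZE OF THE SOLUTION SET IN THREE-DIMENSIONAL FLAT CONTACT PROBLEMS WITH SMALL COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous static Signorini problem with Coulomb friction for a homogeneous isotropic three-dimensional block with a flat contact face and periodic side conditions. The shape enters through the initial gap. Suppose that the gap and the boundary displacement produced by the loads alone have $m\ge1$ bounded derivatives. We prove that, for every $\varepsilon>0$ and small friction coefficients $\mathcal F$, any two solutions differ by $O(\mathcal F^{2m+1-\varepsilon})$ in the energy norm. The set-valued control-to-state mapping is Lipschitz up to an error of the same size. Nothing is assumed about the contact, stick, or slip zones. In particular, for all $C^\infty$ data the solution is unique to every order in $\mathcal F$. An example with loads depending on $\mathcal F$ shows that the exponent $2m+1$ cannot be increased. The upper bound extends to bounded bodies, provided that contact is confined to a fixed compact part of a flat face.

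**Key words.** shape optimization, contact problems, Coulomb friction, nonuniqueness, thin obstacle problem

**AMS subject classifications.** 49Q10, 74M10, 74M15, 35R35

## 1. Introduction and preliminaries.

In contact shape optimization one evaluates a design by means of the equilibrium state which it produces. Under the Coulomb law a design may produce several states. Beremlijski, Haslinger, Kočvara, Kučera, and Outrata [2] showed that this does not happen in the discretized three-dimensional problem if the friction coefficient $\mathcal F$ is small. The state is then a Lipschitz function of the shape, and their optimization method rests on this fact. However, the classical bound on $\mathcal F$ which guarantees discrete uniqueness vanishes with the mesh size [7]. It is therefore natural to ask how well the shape determines the state in the continuous model.

For small friction, existence in the continuous model goes back to Nečas, Jarušek, and Haslinger [13]; see also [5]. Hild [8] found multiple static solutions for large friction, and Ballard [1] gave a quasi-static example with small friction. The closest positive result is the criterion of Renard [14]. It yields uniqueness if there is a solution whose slip direction, multiplied by $\mathcal F$, is a small multiplier of $H^{1/2}$. This is a hypothesis on an unknown solution. Without it, the energy inequality shows only that two solutions differ by $O(\mathcal F)$.

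We determine the order of this difference for a homogeneous isotropic block with a flat contact face and periodic side conditions. Unlike in [2], the domain is fixed and the design variable is the gap. Let $d$ be the displacement of the contact face relative to the foundation in the absence of contact forces. For data bounded in $W^{m,\infty}$ and small $\mathcal F$, the contact stresses $T,\tilde T$ of *arbitrary* solutions satisfy

$$\|\tilde T-T\|_{H^{-1/2}}\le C\big(\|\tilde d-d\|_{H^1}+\mathcal F^{2m+1-\varepsilon}\big)$$

(Theorem 4.5). The exponent $2m+1$ is optimal in this class of data (Theorem 5.1). For Lipschitz data, the regularity required of the shapes in [2], it equals three. For $C^\infty$ data the solution set shrinks faster than any power of $\mathcal F$, however degenerate the contact may be.

The proof has two ingredients. First, apart from a region of very small pressure, the contact face can be divided into squares of controlled total perimeter, on each of which the pressure is comparable to a constant outside a negligible set. Second, the curvature of the friction cone, which is the main obstacle in [2], produces a dissipative term. This term controls the nonmonotone part of the Coulomb law.

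Section 2 introduces the problem and proves an a priori estimate. Section 3 constructs the partition of the contact face. Section 4 contains the stability theorem and its consequences, and section 5 the example.

We write $\Gamma=\mathbb R^2/\mathbb Z^2$ and denote the norm of $H^s(\Gamma)$ by $\|\cdot\|_s$. On $\Gamma$ and on $\mathbb R^2$, $\Lambda$ and $R$ are the operators with symbols $|\xi|$ and $-i\xi/|\xi|$, with $R1=0$ on $\Gamma$. The Riesz transform $R$ is bounded in $L^p$, $1<p<\infty$. The operator $e^{-s\Lambda}$ has a smooth positive kernel, and $\Lambda h=\lim_{s\downarrow0}(h-e^{-s\Lambda}h)/s$ in $L^p$ for $h\in W^{1,p}$. For such $h$ this gives

$$h\ge0\ \Rightarrow\ \Lambda h\le0\ \text{ a.e. on }\{h=0\}, \tag{1.1}$$

and the following form of Kato's inequality [10]:

$$|\varsigma|\le1,\quad \varsigma h=|h|\ \Rightarrow\ \Lambda|h|\le\varsigma\Lambda h\ \text{ a.e.} \tag{1.2}$$

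We also use the norm of the Besov space $B^{1/2}_{2,\infty}(\Gamma)$,

$$\|h\|_B^2=\|h\|_{L^2}^2+\max_{j=1,2}\ \sup_{0<t\le1}t^{-1}\|h(\cdot+te_j)-h\|_{L^2}^2 .$$

It satisfies $\|h\|_{1/2-\theta}\le C_\theta\|h\|_B$ for every $\theta>0$.

Finally, we need one result on the scalar thin obstacle problem.

**Theorem 1.1** (Focardi and Spadaro [6]). *Let $\Psi\in H^1$ be continuous and even in $x_3$ in a ball of $\mathbb R^3$ centered on the plane $x_3=0$. Suppose that $\Psi\ge0$ on this plane, that $\Psi$ is superharmonic, and that it is harmonic outside $\{x_3=0,\ \Psi=0\}$. Then the boundary of this set relative to the plane has locally finite one-dimensional Hausdorff measure in the ball.*

## 2. Setting of the problem.

Let $\Omega=\Gamma\times(0,H)$ be occupied by a homogeneous isotropic material with shear modulus $1$ and Poisson's ratio $\nu\in(-1,1/2)$. The upper face is clamped, and the lower face is identified with $\Gamma$. Put

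$$V=\{v\in H^1(\Omega)^3\mid v=0\text{ for }x_3=H\}.$$

Let $a$ be the bilinear form of linear elasticity, $L\in V'$ the load, and $\alpha\in W^{1,\infty}(\Gamma)$ the initial gap. On $\Gamma$ we write $u_t=(u_1,u_2)$ for the slip and $\psi=u_3+\alpha$ for the final gap. The contact stress $T=(\tau,\lambda)$ consists of the tangential stress $\tau$ and the pressure $\lambda$. We prescribe

- *unilateral conditions*: $\ \psi\ge0,\ \ \lambda\ge0,\ \ \lambda\psi=0$;
- *the Coulomb law*: $\ |\tau|\le\mathcal F\lambda,\ \ \tau\cdot u_t=-\mathcal F\lambda|u_t|$.

**Definition 2.1.** *A solution is a pair $(u,\lambda)\in V\times H^{-1/2}(\Gamma)$ such that $\lambda\ge0$, $\psi\ge0$, $\langle\lambda,\psi\rangle=0$, and*

$$a(u,v-u)+\mathcal F\langle\lambda,|v_t|-|u_t|\rangle\ge L(v-u)+\langle\lambda,v_3-u_3\rangle\quad\forall v\in V.$$

We reduce the problem to $\Gamma$. Let $u^L\in V$ solve $a(u^L,\cdot)=L$, and define the *datum*

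$$d=(u^L_t,\ u^L_3+\alpha)|_\Gamma .$$

The choices $v=0$, $2u$, $u\pm\phi$ show that $a(u-u^L,\phi)=\langle T,\phi\rangle$ for all $\phi\in V$, where $T=(\tau,\lambda)\in H^{-1/2}(\Gamma)^3$. They also give $|\tau|\le\mathcal F\lambda$ in the sense of measures and $\langle\tau,u_t\rangle=-\mathcal F\langle\lambda,|u_t|\rangle$. Thus

$$y:=(u_t,\psi)=\mathcal GT+d, \tag{2.1}$$

where $\mathcal G:H^{-1/2}\to H^{1/2}$ is the Neumann-to-Dirichlet operator. It satisfies

$$\langle T,\mathcal GT\rangle\ge c\|T\|_{-1/2}^2 . \tag{2.2}$$

The operator $\mathcal G$ is a convolution on $\Gamma$. By elliptic regularity its kernel is smooth away from the origin, and near the origin it differs by a smooth function from the Boussinesq–Cerruti kernel [9]

$$G(x)=\frac1{2\pi}\begin{pmatrix}(1-\nu)\dfrac{I}{|x|}+\nu\dfrac{xx^T}{|x|^3}&-\beta\dfrac{x}{|x|^2}\\[2mm] \beta\dfrac{x^T}{|x|^2}&\dfrac{1-\nu}{|x|}\end{pmatrix},\qquad\beta=\tfrac12-\nu .$$

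Up to a rapidly decreasing term, the symbol of $\mathcal G$ is that of $G$, namely

$$\frac1{|\xi|}\begin{pmatrix}I-\nu nn^T&i\beta n\\-i\beta n^T&1-\nu\end{pmatrix},\qquad n=\xi/|\xi| . \tag{2.3}$$

In particular, with a smoothing operator $\mathcal K$,

$$\Lambda\psi=(1-\nu)\lambda+\beta R\cdot\tau+\Lambda d_3+\mathcal KT. \tag{2.4}$$

Throughout we fix an integer $m\ge1$ and numbers $M>0$, $\varepsilon\in(0,1/2]$, and we assume that

$$\|d\|_{W^{m,\infty}(\Gamma)}\le M. \tag{2.5}$$

The constants $c,C$ and the meaning of "$\mathcal F$ is small" depend only on $\nu,H,m,M,\varepsilon$. We put $p=24m$.

The first result uses an inequality of Lewy–Stampacchia type [11].

**Proposition 2.2.** *For small $\mathcal F$, every solution satisfies $\|\lambda\|_{L^p}+\|y\|_{W^{1,p}}\le C$.*

*Proof.* Since $\langle T,y\rangle\le0$, (2.1) and (2.2) give $\|T\|_{-1/2}\le C$. Hence $h=\Lambda d_3+\mathcal KT$ is bounded in $L^p$.

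Let $\mathcal A_s=s^{-1}\int_0^se^{-t\Lambda}dt$ and $|\mu|_s^2=\langle\mu,\mathcal A_s\mu\rangle$. This norm is finite on $H^{-1/2}$ and increases to the $L^2$ norm as $s\downarrow0$. Positivity of the kernels gives $|\tau|_s\le\mathcal F|\lambda|_s$. Moreover,

$$\langle\lambda,\mathcal A_s\Lambda\psi\rangle=s^{-1}\langle\lambda,\psi-e^{-s\Lambda}\psi\rangle\le0 .$$

Inserting (2.4), we obtain

$$(1-\nu)|\lambda|_s\le\beta|\tau|_s+\|h\|_{L^2}. \tag{2.6}$$

Thus $\lambda\in L^2$ and $y\in H^1$. The Coulomb law now holds a.e., so there is a measurable $q$ with

$$\tau=-\mathcal F\lambda q,\qquad|q|\le1,\qquad q\cdot u_t=|u_t|\quad\text{on }\Gamma. \tag{2.7}$$

By (1.1) and (2.4), $(1-\nu)\lambda\le-\beta R\cdot\tau-h$ wherever $\lambda>0$. Therefore

$$(1-\nu)\lambda=\vartheta\,\big(\beta\mathcal FR\cdot(q\lambda)-h\big)$$

with a measurable $\vartheta:\Gamma\to[0,1]$. For fixed $\vartheta$ and $q$ this is a fixed point equation for an affine map which is contractive both in $L^2$ and in $L^p$. Hence $\|\lambda\|_{L^p}\le C$. The bound for $y$ follows from (2.3). ∎

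*Remark* 2.3. Solutions exist for small $\mathcal F$. Indeed, for $\tau$ in the unit ball of $L^2$, solve the unilateral problem with this prescribed tangential stress. By (2.6), $\|\lambda\|_{L^2}\le C$. Assign to $\tau$ the set of all tangential stresses which satisfy the Coulomb law for the resulting $(u_t,\lambda)$. This map has nonempty convex values in the ball. Its graph is weakly closed, since weak convergence of $\tau$ implies strong convergence of $u_t$ and weak convergence of $\lambda$ in $L^2$. The Kakutani–Fan theorem provides a fixed point.

## 3. Structure of the contact zone.

We fix one solution and introduce the parameters

$$\kappa=\frac{\varepsilon}{4m},\qquad \ell_0=\mathcal F^{-\kappa}r_0^{m-1},\qquad\Theta=\mathcal F^{-2+3\kappa},$$

where $r_0$ is the largest power of $2$ not exceeding $\mathcal F^{2-4\kappa}$. Note that

$$\ell_0\ge c\mathcal F^{2m-2},\qquad \mathcal F^3\ell_0\le\mathcal F^{3\kappa}\mathcal F^{2m+1-\varepsilon}. \tag{3.1}$$

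A *square* is a dyadic square $Q\subset[0,1)^2$. Its center is $x_Q$ and its side is $r_Q$.

Until Proposition 3.2 we assume that $m\ge2$ and consider only squares with $r_Q\le r_0$. Extend all functions periodically and put $U=(-2,3)^2$. On $(-1,2)^2$ we have $y=G*(T1_U)+d^*$, where $d^*$ is bounded in $W^{m,\infty}$. Let

$$B_Q=\{x\in\mathbb R^2\mid|x-x_Q|<40r_Q\},\qquad\mathcal B_Q=\{z\in\mathbb C^2\mid|z-x_Q|<10r_Q\}.$$

Let $f_Q$ be the sum of $G*(T1_{U\setminus B_Q})$ and the Taylor polynomial of $d^*$ of degree $m-1$ at $x_Q$. Then, on $B_Q$,

$$y=G*(T1_{B_Q})+f_Q+e_Q,\qquad|\nabla^je_Q|\le Cr_Q^{m-j},\quad 0\le j\le m. \tag{3.2}$$

For $x\notin B_Q$ the function $G(\cdot-x)$ is holomorphic near $\overline{\mathcal B}_Q$ and bounded on $\mathcal B_Q$ by $C/|x-x_Q|$. Hence $f_Q$ is holomorphic in $\mathcal B_Q$, and $|f_Q|\le C$ there. Define

$$\ell_Q=\Big(\frac1{|B_Q|}\int_{B_Q}\lambda^p\Big)^{1/p},\qquad A(Q)=r_Q\ell_Q+\sup_{\mathcal B_Q}|(f_Q)_3| .$$

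Then $A(Q)\le C$. We call $Q$

- *light* if $\ell_Q\le\ell_0$;
- *uniform* if $|\{x\in Q\mid\lambda(x)<\ell_Q/4\}|\le\mathcal F^{p/2}|Q|$;
- *tiny* if $r_Q\le\mathcal F^{8m}$.

A square with at least one of these properties is *final*.

If $Q$ is not light, then

$$r_Q^m\le\mathcal F^\kappa A(Q),\qquad A(Q')\le C_1A(Q)\quad\text{for all squares }Q'\subset Q. \tag{3.3}$$

The first inequality follows from $A(Q)\ge r_Q\ell_0$. For the second, note that $r_{Q'}\ell_{Q'}\le r_Q\ell_Q$. Moreover, $f_{Q'}-f_Q$ is the sum of $G*(T1_{B_Q\setminus B_{Q'}})$ and a Taylor polynomial of $e_Q$. It is therefore bounded on $\mathcal B_{Q'}$ by $C(r_Q\ell_Q+r_Q^m)$.

The next lemma says that, on passing to smaller squares, either the nonfinal ones become sparse or the amplitude $A$ drops.

**Lemma 3.1.** *Let $\gamma=\kappa/(18m)$. There is an $N$ such that, for small $\mathcal F$, every nonfinal square $Q$ has a partition into at most $N$ smaller squares with*

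$$\sum_{Q'\ \mathrm{nonfinal}}r_{Q'}^{1+\gamma}A(Q')^\gamma\le\tfrac12\,r_Q^{1+\gamma}A(Q)^\gamma . \tag{3.4}$$

*Proof.* Otherwise there are $\mathcal F_k\to0$, data satisfying (2.5), solutions, and nonfinal squares $Q_k$ for which no partition into at most $k$ squares works. Translate and rescale so that $Q_k$ becomes the unit square $Q$ centered at $0$ and $A(Q)=1$. Let $B$ and $B'$ be the discs of radii $40$ and $10$ about $0$, and set the rescaled stresses $T_k$ equal to zero outside $B$. The third component of (3.2) reads

$$\psi_k=w_k+f_k+e_k\ \text{ in }B',\qquad w_k=(G*T_k)_3 .$$

By (3.3), $e_k\to0$ in $W^{2,\infty}(B')$. Along a subsequence, $\lambda_k\rightharpoonup\lambda$ in $L^p$, while $\|\tau_k\|_{L^p}\le C\mathcal F_k$. Hence $w_k\to w=G_{33}*\lambda$ uniformly. By Montel's theorem we may assume that $f_k$ converges locally uniformly in $\mathcal B_Q$ to a holomorphic $f$. Thus $\psi_k\to\psi=w+f$ locally uniformly in $B'$, and $\psi\ge0$, $\lambda\ge0$, $\lambda\psi=0$ there.

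Let $Z$ be the interior of $\{x\in B'\mid\psi(x)=0\}$. For $\zeta\in C_c^\infty(Z)$ with $0\le\zeta\le1$ we have

$$(1-\nu)\lambda_k+\beta R\cdot\tau_k=\Lambda(\zeta\psi_k)+h_k, \tag{3.5}$$

where $h_k=\Lambda\big((1-\zeta)w_k-\zeta(f_k+e_k)\big)$. Since $\zeta(w+f)=0$, the functions $h_k$ converge to $\Lambda w=(1-\nu)\lambda$ locally uniformly in the interior of $\{\zeta=1\}$.

Extend $w$ to $\mathbb R^3$ as a single layer potential. By the Cauchy–Kovalevskaya theorem, $f$ has an even harmonic extension to a neighborhood of $B'$. The sum $\Psi$ of these extensions satisfies locally the assumptions of Theorem 1.1, and $-\partial_3\Psi=(1-\nu)\lambda$ on the upper side of $B'$. By odd reflection, $\lambda$ is real analytic in $Z$. We distinguish two cases.

*Case 1: $\lambda$ vanishes on a nonempty open subset of $Z$.* Unique continuation for $\Psi$ gives $\psi=\lambda=0$ in $B'$. By (1.1) and (3.5),

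$$0\le(1-\nu)\lambda_k\le\beta|R\cdot\tau_k|+|h_k|$$

where $\zeta=1$. Therefore $\lambda_k\to0$ in $L^p_{loc}(B')$.

Divide $Q$ into 64 equal squares $Q'$, so that $\overline B_{Q'}\subset B'$. The third components of the corresponding functions $f_{Q'}$ converge uniformly on $\mathcal B_{Q'}$. On real points the limit is $\psi-G_{33}*(\lambda1_{B_{Q'}})=0$, so it vanishes identically. Hence $A(Q')\to0$. Thus (3.4) holds for large $k$, a contradiction.

*Case 2: $\lambda$ vanishes on no nonempty open subset of $Z$.* Put $O=\{x\in Z\mid\lambda(x)>0\}$. We first show that $\psi_k=0$ on any given compact subset of $O$ for large $k$.

Let $B(x_0,3\varrho)\Subset O$. In the open set $\{\psi_k>0\}$ we have $T_k=0$. Away from the origin of $\mathbb R^2$, $x/|x|^2$ is harmonic and $\Delta|x|^{-1}=|x|^{-3}$. Consequently, in $\{\psi_k>0\}\cap B(x_0,2\varrho)$,

$$\Delta\psi_k(x)\ge c\int\frac{\lambda_k(x')\,dx'}{(|x-x'|+s)^3}-C\qquad\text{for every }s>0 .$$

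Since $\lambda$ is bounded below by a positive number on $B(x_0,3\varrho)$, we can fix $s$ so that the right-hand side exceeds $1$ for large $k$, uniformly in $x$. We now use the nondegeneracy argument of Caffarelli [3]. If $\psi_k(x_1)>0$ for some $x_1\in B(x_0,\varrho)$, then $\psi_k-|x-x_1|^2/4$ is subharmonic in $\{\psi_k>0\}\cap B(x_1,\varrho)$ and positive at $x_1$. Hence $\psi_k\ge\varrho^2/4$ somewhere on $\partial B(x_1,\varrho)$. This is impossible for large $k$, and the assertion follows.

The compact set $\Sigma=\overline Q\setminus(\{\psi>0\}\cup O)$ consists of boundary points of $\{\psi=0\}$ and of zeros of $\lambda$ in $Z$. By Theorem 1.1 and analyticity, its Hausdorff dimension is at most one. We can therefore cover the intersection of $Q$ with a neighborhood of $\Sigma$ by finitely many disjoint squares $Q'\subset Q$ with

$$\sum r_{Q'}^{1+\gamma}\le\tfrac12C_1^{-\gamma}.$$

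Divide the rest of $Q$ into finitely many squares $Q'$ so small that each $\overline B_{Q'}$ lies in $\{\psi>0\}$ or in $O$. In the latter case we also require $\max\lambda\le2\min\lambda$ on $\overline B_{Q'}$.

For large $k$, the squares of the first kind are light, because $\lambda_k=0$ on $B_{Q'}$. For those of the second kind, we use (3.5) with $\zeta$ supported in $O$ and obtain $(1-\nu)\lambda_k=h_k-\beta R\cdot\tau_k$ on $B_{Q'}$. By Chebyshev's inequality, $\lambda_k\ge\ell_{Q'}/4$ there, except on a set of measure $O(\mathcal F_k^p)$. These squares are thus uniform for large $k$. By (3.3), this fixed partition satisfies (3.4), again a contradiction. ∎

**Proposition 3.2.** *Let $m\ge1$ and let $\mathcal F$ be small. For each solution there is a finite partition $\mathcal Q$ of $[0,1)^2$ into squares, some of which are called heavy, with the following properties.*

(i) *For every square $Q^*$,*
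$$\sum_{Q\in\mathcal Q,\ Q\subset Q^*}r_Q\le C\Theta\,r_{Q^*}.$$

(ii) *The $L^2$ norm of $\lambda$ on the union of the nonheavy squares is at most $C\ell_0$.*

(iii) *There is a set $X$ with $|X|\le C\mathcal F^{p/2}$ such that, for each heavy $Q$,*
$$\lambda\ge\ell_Q/4>0,\qquad|\nabla u_t-\nabla\Pi_Q|\le\mathcal F^{-1/2}\ell_Q\qquad\text{on }Q\setminus X,$$
*where $\Pi_Q$ is a vector polynomial of degree at most $C|\log\mathcal F|$.*

*Proof.* If $m=1$, take the single square $[0,1)^2$ and declare it nonheavy. Let $m\ge2$. Let $\mathcal Q$ consist of the maximal final squares of side at most $r_0$. A member is heavy if it is neither light nor tiny.

Let $Q^*$ be a nonfinal square of side at most $r_0$ which is a union of members of $\mathcal Q$. Apply Lemma 3.1 repeatedly until all squares are final. Every nonfinal $Q$ satisfies $r_QA(Q)\ge r_Q^2\ell_0\ge c\mathcal F^{18m}$, and hence

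$$r_Q\le C\mathcal F^{-\kappa}r_Q^{1+\gamma}A(Q)^\gamma .$$

By (3.4), the sides of all nonfinal squares encountered add up to at most $C\mathcal F^{-\kappa}r_{Q^*}$. The sides of the final squares add up to at most $N$ times this number. Each member of $\mathcal Q$ in $Q^*$ is a union of these final squares, so the same bound holds for $\mathcal Q$. A larger $Q^*$ consists of $(r_{Q^*}/r_0)^2$ squares of side $r_0$. Since $\mathcal F^{-\kappa}/r_0\le2\Theta$, we obtain (i).

On a light square, $\int_Q\lambda^2\le C\ell_0^2|Q|$. By (i), the tiny squares have total area at most $C\mathcal F^{8m-2}$. Since $\lambda$ is bounded in $L^4$, Hölder's inequality and (3.1) give (ii).

A heavy square is uniform. Let $\Pi_Q$ be the Taylor polynomial of $(f_Q)_t$ of degree $n$ at $x_Q$. By Cauchy's estimates, $|\nabla(f_Q)_t-\nabla\Pi_Q|\le C2^{-n}/r_Q\le\ell_0$ on $Q$ for some $n\le C|\log\mathcal F|$. The operator $T\mapsto\nabla(G*T)$ is bounded in $L^p$, and $\ell_Q>\ell_0\ge r_Q^{m-1}$. Therefore (3.2) yields

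$$\int_Q|\nabla u_t-\nabla\Pi_Q|^p\le C\ell_Q^p|Q| .$$

Chebyshev's inequality and summation over $Q$ give (iii). ∎

## 4. Stability of the control-to-state mapping.

Consider two solutions with the same $\mathcal F$ and with data $d,\tilde d$ satisfying (2.5). Quantities belonging to the second carry a tilde, and $\delta$ denotes differences, e.g., $\delta\lambda=\tilde\lambda-\lambda$. Put

$$v=\delta u_t,\qquad g=|\tilde u_t|-|u_t|,\qquad\rho=\delta q\cdot v,\qquad\underline\lambda=\min(\lambda,\tilde\lambda).$$

By (2.7), $\rho$ is the sum of the two nonnegative terms $|u_t|-\tilde q\cdot u_t$ and $|\tilde u_t|-q\cdot\tilde u_t$. Expanding $\delta\tau\cdot v$, we find

$$\delta\tau\cdot v\le-\mathcal F\,\delta\lambda\,g-\mathcal F\underline\lambda\rho . \tag{4.1}$$

Furthermore, $1-q\cdot\tilde q\ge\frac12|\delta q|^2$ and $|\delta q|\le2\min(1,|v|/|u_t|)$. Hence, with $0/0=0$,

$$\tfrac12\big(|u_t|+|\tilde u_t|\big)|\delta q|^2\le\rho\le\frac{4|v|^2}{|u_t|+|v|}. \tag{4.2}$$

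The lower bound expresses the curvature of the friction cone. Define

$$D=\mathcal F\int_\Gamma\underline\lambda\rho,\qquad E=\|\delta T\|_{-1/2}+\|\delta d\|_1+\mathcal F^{2m+1-\varepsilon}.$$

Then $\mathcal F^{2m+1}\le E\le C$. Since $\delta T$ is bounded in $L^2$, interpolation gives

$$\|\delta T\|_{-1/2+\theta}+\|\delta y\|_{1/2+\theta}\le CE^{1-2\theta},\qquad0<\theta<\tfrac12 . \tag{4.3}$$

We write $Y\lessapprox Y'$ if $Y\le C_\theta\mathcal F^{-\theta}Y'$ for every $\theta>0$. If a quantity is bounded, for every small $\theta$, by $C_\theta$ times the left-hand side of (4.3), then it is $\lessapprox E$.

The next lemma shows that a variation of $g$ which is not caused by a variation of $v$ costs dissipation. The argument resembles the lower bound for phase transitions in [12].

**Lemma 4.1.** *Let $u_t,\tilde u_t$ be absolutely continuous on a segment $I=[x_0,x_1]$. Then*

$$|g(x_1)-g(x_0)|^2\le C(\operatorname{osc}_Iv)^2+C\int_I\rho\,|u_t'| .$$

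*The same holds with $\tilde u_t'$ in place of $u_t'$.*

*Proof.* Put $o=\operatorname{osc}_Iv$, $z=v(x_0)$, $\varphi=|u_t+z|-|u_t|$, and $J=|\varphi(x_1)-\varphi(x_0)|$. Then $|\varphi-g|\le o$ and $|\varphi|\le|z|$. If $J\le12o$, we are done.

Otherwise, let $I'\subset I$ be the set on which $\varphi$ lies in the middle third of the interval between $\varphi(x_0)$ and $\varphi(x_1)$. On $I'$ we have

$$|z|-|\varphi|\ge J/3,\qquad |v|-|g|\ge J/3-2o\ge J/6 .$$

In particular $u_t$, $u_t+z$, and $\tilde u_t$ are nonzero there. The identity $v=gq+|\tilde u_t|\delta q$ gives $|\tilde u_t||\delta q|\ge J/6\ge2o$ on $I'$. Therefore

$$|\varphi'|\le\Big|\frac{u_t+z}{|u_t+z|}-q\Big||u_t'|\le\Big(|\delta q|+\frac{2o}{|\tilde u_t|}\Big)|u_t'|\le2|\delta q||u_t'| .$$

By (4.2), $\rho\ge J|\delta q|/12$ on $I'$. Thus

$$\frac J3\le\int_{I'}|\varphi'|\le\frac{24}{J}\int_I\rho|u_t'| .$$

This proves the inequality. The last assertion follows by exchanging the two solutions. ∎

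Apply Proposition 3.2 to both solutions. Let $\mathcal P$ be the common refinement of the two partitions, and let $X$ now denote the union of the two exceptional sets. Each $P=Q\cap\tilde Q\in\mathcal P$ equals $Q$ or $\tilde Q$, so $\mathcal P$ has property (i). Let $W$ be the union of those $P$ for which $Q$ and $\tilde Q$ are not both heavy. By (ii),

$$\|\underline\lambda\|_{L^2(W)}\le C\ell_0 . \tag{4.4}$$

**Lemma 4.2.** *The functions $f=|v|1_W$ and $g^*=g1_{\Gamma\setminus W}$ satisfy*

$$\|f\|_B^2\lessapprox\Theta E^2,\qquad\|g^*\|_B^2\lessapprox\Theta E^2+\mathcal F^{-3/2}D .$$

*Proof. Step 1: an estimate on chords.* Let $1/2<s<1$ and $\omega=\sum_Pr_P^{-1}1_P$. By (i), the integral of $\omega$ over a disc of radius $r$ in $\Gamma$ is at most $C\Theta r$. The kernel of $(1+\Lambda^2)^{-s}$ is positive and bounded by $C|x|^{2s-2}$. Hence $(1+\Lambda^2)^{-s}\omega\le C_s\Theta$. Schur's test, applied to $\omega^{1/2}(1+\Lambda^2)^{-s}\omega^{1/2}$, gives

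$$\int_\Gamma\omega|v|^2\le C_s\Theta\|v\|_s^2 . \tag{4.5}$$

Fix $j\in\{1,2\}$. The partition $\mathcal P$ cuts each line in the direction $e_j$ into *chords* $I$. We denote integration over these lines by $\int dx^\perp$. The one-dimensional Sobolev embedding states that, for every segment $I$ of length at most one,

$$(\operatorname{osc}_Iv)^2\le C_s\int_I\int_I\frac{|v(x)-v(x')|^2}{|x-x'|^{1+2s}}\,dx\,dx' . \tag{4.6}$$

We use $\sup_I|v|^2\le2|I|^{-1}\int_I|v|^2+2(\operatorname{osc}_Iv)^2$ together with (4.3), (4.5), and (i). For $V_I=E+\sup_I|v|$ this gives

$$\int\sum_{\text{chords}}V_I^2\,dx^\perp\lessapprox\Theta E^2 . \tag{4.7}$$

Integration of (4.6) also gives

$$\int_\Gamma\big(\operatorname{osc}_{[x,x+te_j]}v\big)^2dx\le C_st\|v\|_s^2\qquad(0<t\le1). \tag{4.8}$$

*Step 2: translations.* Both $|f|$ and $|g^*|$ are bounded by $|v|$. Consider the squared $L^2$ norms of their differences under translation by $te_j$. On one line, the points $x$ for which $[x,x+te_j]$ is not contained in a single chord contribute at most $4t\sum_IV_I^2$. For the other points we use (4.8) and, in the case of $g^*$, Lemma 4.1. This proves the assertion for $f$. For $g^*$ it remains to show that

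$$\sum_{P\not\subset W}\int_P\rho\,|\partial_ju^P|\lessapprox\Theta E^2+\mathcal F^{-3/2}D, \tag{4.9}$$

where on each $P$ we may choose $u^P=u_t$ or $u^P=\tilde u_t$.

*Step 3: proof of (4.9).* Let $P=Q\cap\tilde Q$ with both squares heavy. By symmetry assume $\ell_Q\le\tilde\ell_{\tilde Q}$, and take $u^P=u_t$. Then $\underline\lambda\ge\ell_Q/4$ on $P\setminus X$. Fix a chord $I$ of $P$ and $i\in\{1,2\}$.

At the points of $I\setminus X$ where $|\partial_j(\Pi_Q)_i|\le\mathcal F^{-1/2}\ell_Q$, we have $|\partial_ju_i|\le8\mathcal F^{-1/2}\underline\lambda$. The total contribution of such points to (4.9) is at most $C\mathcal F^{-3/2}D$.

The part of $I$ where $|\partial_j(\Pi_Q)_i|>\mathcal F^{-1/2}\ell_Q$ consists of at most $C|\log\mathcal F|$ intervals $I'$. On each of them $\partial_j(\Pi_Q)_i$ has a constant sign $\varsigma$, and by (iii),

$$|\partial_ju_i|\le\varsigma\,\partial_ju_i+2\cdot1_X|\partial_ju_i| .$$

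By (4.2), $\rho\le\Phi(u_i)$, where $\Phi(z)=4V_I^2/(|z|+V_I)\le C$. Since $|u_i|\le C$ and $V_I\ge\mathcal F^{2m+1}$, the chain rule gives

$$\int_{I'}\rho|\partial_ju_i|\le\int_{-C}^{C}\Phi(z)\,dz+C\int_{I'\cap X}|\partial_ju_i|\le C|\log\mathcal F|\,V_I^2+C\int_{I'\cap X}|\partial_ju_i| .$$

We sum the first terms by means of (4.7). As $\rho\le C$, all contributions from $X$ together are bounded by

$$C\int_X\big(|\nabla u_t|+|\nabla\tilde u_t|\big)\le C|X|^{1/2}\le C\mathcal F^{6m}\le CE^2 .$$

This proves (4.9). ∎

On $W$ we need a commutator estimate. It is an elementary non-endpoint relative of the estimates in [4].

**Lemma 4.3.** *For $f\in L^\infty(\Gamma)$, $h\in L^2(\Gamma)$, and $0<\theta<1/2$,*

$$\|fRh-R(fh)\|_{L^1}\le C_\theta\|f\|_B\|h\|_{-1/2+\theta}.$$

*Proof.* Normalize the two norms on the right to one. The Littlewood–Paley blocks $f_i,h_j$, $i,j\ge0$, satisfy $\|f_i\|_{L^2}\le C2^{-i/2}$ and $\|h_j\|_{L^2}\le C2^{j(1/2-\theta)}$.

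If $i\ge j-3$, the product $f_ih_j$ has frequencies at most $C2^i$. On such functions the $L^1$ operator norm of $R$ is at most $C(1+i)$. The pair $(f_i,h_j)$ therefore contributes at most $C(1+i)2^{(j-i)/2}2^{-j\theta}$.

If $i<j-3$, both $h_j$ and $f_ih_j$ have frequencies comparable to $2^j$. On both, $R$ acts by convolution with one kernel $k_j$ satisfying $\int|z||k_j(z)|dz\le C2^{-j}$. The commutator equals

$$\int k_j(z)\big(f_i(x)-f_i(x-z)\big)h_j(x-z)\,dz .$$

Its $L^1$ norm is at most $C2^{-j}\|\nabla f_i\|_{L^2}\|h_j\|_{L^2}\le C2^{(i-j)/2}2^{-j\theta}$. Both double series converge. ∎

We can now show that the Coulomb law is almost monotone along solutions.

**Proposition 4.4.** *For small $\mathcal F$,*

$$\int_\Gamma\delta\tau\cdot v\le C\mathcal F^\kappa E^2 .$$

*Proof.* Let $f,g^*$ be as in Lemma 4.2, and put $Y=\int f|\delta\lambda|$. By (4.1),

$$\int\delta\tau\cdot v\le-D+\mathcal FY+\mathcal F\Big|\int\delta\lambda\,g^*\Big| . \tag{4.10}$$

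Recall that $\mathcal F\Theta^{1/2}=\mathcal F^{3\kappa/2}$ and $\kappa\le1/8$. Duality, (4.3), and Lemma 4.2 give

$$\mathcal F\Big|\int\delta\lambda\,g^*\Big|\lessapprox\mathcal FE\|g^*\|_B\lessapprox\mathcal F^{3\kappa/2}\big(E^2+ED^{1/2}\big). \tag{4.11}$$

To estimate $Y$, note that $\delta\lambda\,\delta\psi\le0$. Hence there is a measurable $\varsigma$ with $|\varsigma|\le1$, $\varsigma\,\delta\psi=|\delta\psi|$, and $\varsigma\,\delta\lambda=-|\delta\lambda|$. From (1.2) and (2.4) we obtain

$$(1-\nu)|\delta\lambda|\le\beta|R\cdot\delta\tau|-\Lambda|\delta\psi|+|\Lambda\delta d_3+\mathcal K\delta T| .$$

Multiply by $f$ and integrate. The last term contributes at most $CE^2$. Taking absolute values is bounded on $H^{1/2+\theta}$, so the second term contributes $\lessapprox\|f\|_BE$.

For the first term we use Lemma 4.3. Boundedness of $R$ in $L^{2/(2-\theta)}$ and Hölder's inequality give

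$$\|R\cdot(f\delta\tau)\|_{L^1}\le C_\theta\|f\delta\tau\|_{L^1}^{1-\theta}\|f\delta\tau\|_{L^2}^\theta\le C_\theta E^{-2\theta}\big(\|f\delta\tau\|_{L^1}+E^2\big).$$

Altogether,

$$Y\le C\mathcal F^{-\kappa/2}\big(\|f\delta\tau\|_{L^1}+\Theta^{1/2}E^2\big). \tag{4.12}$$

Now $|\delta\tau|\le\mathcal F|\delta\lambda|+\mathcal F\underline\lambda|\delta q|$, and $f|\delta q|^2\le2\rho$ by (4.2). Hence, by (4.4),

$$\|f\delta\tau\|_{L^1}\le\mathcal FY+\mathcal F\Big(\int f\underline\lambda\Big)^{1/2}\Big(2\int\underline\lambda\rho\Big)^{1/2}\le\mathcal FY+C(\mathcal F\ell_0ED)^{1/2}.$$

Insert this into (4.12) and absorb the term containing $Y$. Since $\mathcal F^3\ell_0\le\mathcal F^{3\kappa}E$ by (3.1), we find

$$\mathcal FY\le C\mathcal F^\kappa\big(E^2+ED^{1/2}\big).$$

The assertion follows from (4.10), (4.11), and Young's inequality. ∎

**Theorem 4.5.** *Consider the block of section 2. Let $m\ge1$, $M>0$, and $\varepsilon\in(0,1/2]$. There are $\mathcal F_0,C>0$, depending only on $\nu,H,m,M,\varepsilon$, with the following property. If $0<\mathcal F\le\mathcal F_0$ and the data $d,\tilde d$ satisfy (2.5), then any two corresponding solutions satisfy*

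$$\|\tilde T-T\|_{-1/2}\le C\big(\|\tilde d-d\|_1+\mathcal F^{2m+1-\varepsilon}\big). \tag{4.13}$$

*If the loads coincide, the same bound holds for $\|\tilde u-u\|_{H^1(\Omega)}$. In particular, for every fixed $d\in C^\infty(\Gamma)^3$ the diameter of the solution set is $O(\mathcal F^N)$ as $\mathcal F\to0$, for every $N$.*

*Proof.* By (2.1), (2.2), $\delta\lambda\,\delta\psi\le0$, and Proposition 4.4,

$$c\|\delta T\|_{-1/2}^2\le\langle\delta T,\delta y-\delta d\rangle\le C\mathcal F^\kappa E^2+\|\delta T\|_{-1/2}\|\delta d\|_1 .$$

For small $\mathcal F$ this gives (4.13). If the loads coincide, then $a(\delta u,\delta u)=\langle\delta T,\mathcal G\delta T\rangle$, and Korn's inequality applies. The last assertion follows by taking $m$ large. ∎

We turn to shape optimization. Fix a load with $u^L|_\Gamma\in W^{m,\infty}$, and let $U_{ad}$ be a bounded subset of $W^{m,\infty}(\Gamma)$. Denote by $\mathcal S(\alpha)\subset V\times H^{-1/2}(\Gamma)$ the set of solutions for the gap $\alpha$.

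**Corollary 4.6.** *For small $\mathcal F$ there is a single-valued mapping $S_0:H^1(\Gamma)\to V\times H^{-1/2}(\Gamma)$, with Lipschitz constant independent of $\mathcal F$, such that*

$$\|z-S_0(\alpha)\|\le C\mathcal F^{2m+1-\varepsilon}\qquad\forall\alpha\in U_{ad},\ \forall z\in\mathcal S(\alpha).$$

*If a cost functional $J(\alpha,z)$ is bounded below and Lipschitz in $z$ uniformly in $\alpha$, then the optimistic and pessimistic values*

$$\inf_{\alpha\in U_{ad}}\ \inf_{z\in\mathcal S(\alpha)}J(\alpha,z),\qquad\inf_{\alpha\in U_{ad}}\ \sup_{z\in\mathcal S(\alpha)}J(\alpha,z)$$

*differ by $O(\mathcal F^{2m+1-\varepsilon})$.*

*Proof.* Put $\eta=\mathcal F^{2m+1-\varepsilon}$. Take a maximal subset of $U_{ad}$ whose points are at least $\eta$ apart in $H^1$, and choose one solution for each point (Remark 2.3). By Theorem 4.5 this choice is Lipschitz with a constant independent of $\mathcal F$. Extend it by Kirszbraun's theorem. Every $\alpha\in U_{ad}$ is within $\eta$ of the subset, so Theorem 4.5 gives the first assertion. The second follows from the first. ∎

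Periodicity can be replaced by a restriction on the location of the contact. Let $\Omega'$ be a bounded Lipschitz domain of the same material. Suppose that it coincides with $\{x_3>0\}$ near the closure of the contact face $\Gamma_c=(0,1)^2\times\{0\}$. Let it be clamped on a nonempty open part of its boundary at positive distance from $\Gamma_c$. Solutions and data are defined as before, with $\Gamma_c$ in place of $\Gamma$.

**Corollary 4.7.** *Let $K\subset\Gamma_c$ be compact. Then (4.13) holds for any two solutions on $\Omega'$ whose data satisfy (2.5) and whose pressures are supported in $K$. Here $\mathcal F_0$ and $C$ depend also on the body and on $K$.*

*Proof.* Let $\mathcal G'$ be the Neumann-to-Dirichlet operator of $\Omega'$. It satisfies (2.2) for stresses supported in $K$, so $\|T\|_{-1/2}\le C$. By elliptic regularity, $\mathcal G'-\mathcal G$ is smoothing inside $\Gamma_c$.

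Take $\zeta\in C_c^\infty(\Gamma_c)$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$. On the support of $1-\zeta$ we have $|\mathcal GT|\le C_2$. Put

$$d'=\zeta\big(d+(\mathcal G'-\mathcal G)T\big)+(1-\zeta)C_2e_3 .$$

Then $\mathcal GT+d'$ equals $y$ near $K$ and has a nonnegative third component. Thus $T$ is the contact stress of a periodic solution with datum $d'$, which is bounded in $W^{m,\infty}$. For two solutions, $\|\delta d'\|_1\le C(\|\delta d\|_1+\|\delta T\|_{-1/2})$. Proposition 4.4 therefore remains valid. We conclude as in Theorem 4.5, using the coercivity of $\mathcal G'$. ∎

## 5. Optimality of the exponent.

We return to the periodic block. The two solutions constructed below stick and slip on alternating stripes of width about $\mathcal F^2$.

**Theorem 5.1.** *Let $m\ge1$ and $M>0$. There is $c>0$ such that, for every small $\mathcal F>0$, some smooth volume force together with $\alpha=0$ satisfies (2.5) and admits two smooth solutions with*

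$$\|T^+-T^-\|_{-1/2}\ge\Big|\int_\Gamma(\tau^+-\tau^-)\Big|\ge c\,\mathcal F^{2m+1}.$$

*Proof. Step 1: reduction to profiles.* All boundary functions will depend only on $z=kx_2\in\mathbb R/\mathbb Z$, where $k$ is an integer. A bar denotes the mean value. Below, $\mathcal H$ is the Hilbert transform in $z$, and $\Lambda^{-1}$ acts in $z$ and annihilates constants.

For a tangential stress $k\sigma(z)$ there is exactly one normal stress $k\mathcal L_k\sigma(z)$ for which the normal displacement vanishes. The tangential displacement is then

$$v=kH\bar\sigma+\mathcal N_k\sigma .$$

The Fourier multipliers $\mathcal L_k,\mathcal N_k$ annihilate constants. By (2.3), as $k\to\infty$ they converge in operator norm on every $H^j$:

$$\mathcal L_k\sigma\to-b\,\mathcal H\sigma_2,\qquad\mathcal N_k\sigma\to\Lambda^{-1}(\sigma_1,b'\sigma_2).$$

Here $b=\beta/(1-\nu)>0$ and $b'=1-\nu-\beta b$.

*Step 2: choice of fixed functions.* Put $I^+=(0,\frac12)$ and $I^-=(\frac12,1)$. Let $I^0$ be the closed $\varrho$-neighborhood of $\{0,\frac12\}$. Let $h=\eta\chi_0\cos2\pi z$, where $\eta>0$ and $\chi_0$ is a smooth $\frac12$-periodic cutoff which vanishes on $I^0$ and equals one outside the $2\varrho$-neighborhood of $\{0,\frac12\}$. Then $\bar h=0$. Put $l_0=-b\mathcal Hh$ and

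$$w=\mp l_0\ \text{ on }I^\pm\setminus I^0,\qquad w=-|l_0|\ \text{ on }I^0 .$$

As $\varrho\to0$, $l_0/\eta\to-b\sin2\pi z$ in $L^2$, and so $\bar w/\eta\to2b/\pi$. Fix $\varrho$ so that $\bar w>0$. Since $w$ is linear in $\eta$, we can then fix $\eta$ so small that $w-b'h\Lambda^{-1}h$ has positive mean. This function is piecewise continuous. Hence there are a smooth function $A$ and $c_0>0$ with

$$\bar A>0,\qquad A+b'h\Lambda^{-1}h\le w-2c_0 . \tag{5.1}$$

Finally, fix a smooth $\phi$ with $\bar\phi=1$ which vanishes on $I^0$. None of these choices depends on $\mathcal F$.

*Step 3: the difference of the solutions.* Let $k=\lceil(H\bar A\mathcal F^2)^{-1}\rceil$. Consider the system

$$\sigma=\mathcal Fhe_2+\mathcal F^2(Av+\phi\,c_v),\qquad c_v=\frac{e_1}{kH\mathcal F^2}-\overline{Av},\qquad v=e_1+\mathcal N_k\sigma .$$

For small $\mathcal F$ it has a solution $v\in H^{m+2}$ by the contraction principle. The solution is smooth, because $\mathcal N_k$ gains one derivative. The choice of $c_v$ ensures that $kH\bar\sigma=e_1$, so $v$ is indeed the displacement produced by $k\sigma$. Moreover, in $H^{m+2}$,

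$$v=e_1+O(\mathcal F),\qquad c_v=O(\mathcal F),\qquad v_2=\mathcal F\big(b'\Lambda^{-1}h+o(1)\big).$$

Put $e=v/|v|$ and write

$$\sigma=\mathcal F^2a_1e+\mathcal Fa_2e^\perp,\qquad\mathcal L_k\sigma=\mathcal Fl .$$

The functions $a_1,a_2,l$ are bounded in $H^{m+2}$, and $a_2=0$ on $I^0$. As $\mathcal F\to0$, we have $a_1\to A+b'h\Lambda^{-1}h$ and $l\to l_0$ uniformly. Thus (5.1) gives, for small $\mathcal F$,

$$a_1\pm l\le-c_0\quad\text{on }I^\pm\cup I^0 . \tag{5.2}$$

*Step 4: the two solutions.* Let $\chi\ge0$ be smooth, equal to zero near $\{0,\frac12\}$, and equal to one outside $I^0$. Let $s$ be smooth with values in $[0,1]$, equal to one on $I^+\cap\operatorname{supp}\chi$ and to zero on $I^-\cap\operatorname{supp}\chi$. Fix $K\ge1$, independent of $\mathcal F$, with $Kc_0\ge\sup a_2^2$. Define

$$\psi^\pm=0,\qquad u_t^+=sv,\qquad u_t^-=(s-1)v,\qquad\lambda^\pm=\tfrac12k\mathcal F\big(K\chi\mathcal F^{-2}-a_1\pm l\big).$$

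Both pressures are positive: on $I^0$ by (5.2), and elsewhere because $\mathcal F$ is small. Define the tangential stresses by $\tau^+-\tau^-=k\sigma$ and

$$\tau^+=-\mathcal F\lambda^+e\ \text{ on }I^+,\qquad\tau^-=\mathcal F\lambda^-e\ \text{ on }I^- .$$

Where $\chi=0$ we have $k\sigma=-\mathcal F(\lambda^++\lambda^-)e$, so both of the last two formulas hold there. The stresses are therefore smooth, and the Coulomb law holds for both states where $\chi=0$.

On $I^\pm\cap\operatorname{supp}\chi$, the state with superscript $\pm$ slips and satisfies the Coulomb law by definition. The other state sticks. Its stress is admissible, since

$$|\tau^\mp|^2-(\mathcal F\lambda^\mp)^2=k^2\mathcal F^2\big(K\chi(a_1\pm l)+a_2^2\big)\le0$$

by (5.2) and the fact that $a_2=0$ on $I^0$.

By construction, $y^+-y^-=(v,0)=\mathcal G(T^+-T^-)$. Hence both states solve (2.1) with the same datum $d=y^+-\mathcal GT^+$. The profile of $T^+$ is $O(k/\mathcal F)$ in $H^{m+2}$, and $\mathcal G$ divides its nonconstant modes by a factor of order at least $k$. Consequently,

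$$\|d\|_{W^{m,\infty}}\le Ck^m/\mathcal F\le C\mathcal F^{-2m-1},\qquad\int_\Gamma(\tau^+-\tau^-)=e_1/H .$$

The problem is positively homogeneous. Multiplying all fields by $c\mathcal F^{2m+1}$, we obtain (2.5) and the stated lower bound.

It remains to realize $d$ by a volume force. Choose a smooth $u^L\in V$ with trace $d$ and zero traction on $\Gamma$. This is possible because the traction condition merely prescribes $\partial_3u^L$ on $\Gamma$. Take as volume force minus the divergence of the stress tensor of $u^L$. ∎

Let $\Delta_m(\mathcal F)$ be the supremum of the diameters of the solution sets in $V\times H^{-1/2}(\Gamma)$, taken over all data satisfying (2.5). Theorems 4.5 and 5.1 together give the following.

**Corollary 5.2.** *For the block of section 2 and every integer $m\ge1$,*

$$\lim_{\mathcal F\downarrow0}\frac{\log\Delta_m(\mathcal F)}{\log\mathcal F}=2m+1 .$$

*Remark* 5.3. The loads in Theorem 5.1 depend on $\mathcal F$. We do not determine whether the exponent is attained by varying the gap alone, or whether the loss $\varepsilon$ in (4.13) can be removed. For $m\ge2$ the constants in Theorem 4.5 come from a compactness argument and are not explicit.
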